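# Optimal Expected Sample Complexity in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected sample complexity of a bandit policy is the expected number of rounds in which its sampling distribution is more than $\epsilon$-suboptimal. Sukenik and Merlis (2026) introduced this measure and bounded it for known and for unknown $\epsilon$. We show how far their bounds can be improved. When $\epsilon$ is known, we prove a finite-$\epsilon$ lower bound of order $\sum_a\Delta_a^{-2}\ln(\Delta_a/\epsilon)$, where $\Delta_a$ are the gaps, and give an algorithm that attains it. When $\epsilon$ is unknown, we show that finiteness at every level already forces the rate $1/\epsilon$ with the Lai–Robbins constant, and that this constant is sharp. A simple algorithm achieves $O(\epsilon^{-1}\sum_a\Delta_a^{-1})$ at all levels at once, removing a factor $K\ln(K\Delta_a/\epsilon)$ from the previous bound for $K$ arms. Finally, we characterize the functions of $\epsilon$ that one policy can guarantee on every instance, up to an additive constant.

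## 1 Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms and observes a random reward. Its sample complexity $N_\epsilon$ counts the rounds in which its decision rule is more than $\epsilon$-suboptimal (Kakade, 2003). Sukenik and Merlis (2026) proposed bounding $\mathbb E[N_\epsilon]$ over an infinite horizon, and called such guarantees *approximately correct in expectation* (ACE). They studied *non-uniform* algorithms, which receive $\epsilon$, and *uniform* algorithms, which must serve all levels.

Their results leave a gap in each regime. For known $\epsilon$ and fixed arm gaps, their upper bound grows as $\epsilon\to0$ and their lower bound does not. For unknown $\epsilon$, their bounds differ by a factor $K\ln(K/\epsilon)$, and the lower bound assumes consistency. They also leave open whether the worst-case bound $O(K^3/\epsilon^2)$ can be improved.

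We close these gaps. The table omits constants and the cutoffs on small $\Delta_a$.

| | Previous upper bound | Previous lower bound | This paper, upper and lower |
|---|---|---|---|
| Known $\epsilon$ | $\sum_a\Delta_a^{-2}\ln(K/\epsilon^2)$ | $K/\max\{\Delta_{\min},\epsilon\}^2$, worst case | $\sum_a\Delta_a^{-2}\ln(\Delta_a/\epsilon)$ |
| Unknown $\epsilon$ | $\frac K\epsilon\sum_a\Delta_a^{-1}\ln(K\Delta_a/\epsilon)$ | $\frac1\epsilon\sum_a\Delta_a^{-1}$, if consistent | $\frac1\epsilon\sum_a\Delta_a^{-1}$ |

Our upper bounds hold for every $\epsilon$ and every instance, with universal constants. The known-$\epsilon$ lower bound is locally minimax. The uniform lower bound holds for every policy that is ACE at all levels, on average over the levels. We prove that this averaging is necessary: along a sparse sequence of levels, a uniform policy can come within an arbitrarily slowly growing factor of the known-$\epsilon$ rate. For Bernoulli rewards we also find the exact leading constants in both regimes.

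## 2 Related Work

Uniform-PAC (Dann et al., 2017) and uniform last-iterate guarantees (Liu et al., 2024) hold outside an event of fixed probability, so they do not bound $\mathbb E[N_\epsilon]$. The same is true of the last-iterate bounds for inverse-gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022; see Hait et al., 2026). Zhan et al. (2025) bound the expected policy gap of Tsallis-INF by $O(K^5\Delta_{\min}^{-8}\ln^4(2K)/t)$, which does not by itself give summable tail probabilities. Lenient regret (Merlis and Mannor, 2021) charges the realized action, whereas ACE leaves sufficiently slow exploration free.

Our lower bounds use the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019). Comparing an instance with its one-arm modifications follows Lattimore (2016), and integrating over levels follows Sukenik and Merlis (2026). The new step for known $\epsilon$ is to test each arm at its own horizon, so that the free exploration of all arms fits into one budget.

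Our algorithms combine familiar parts. Algorithm 1 uses a bonus of the MOSS type (Audibert and Bubeck, 2009). Algorithm 2 applies the weights of Tsallis-INF (Zimmert and Seldin, 2021) to empirical means. Exploration at inverse-squared-gap rates appears in Auer et al. (2002), Seldin and Slivkins (2014), and Gupta et al. (2019). Like Lattimore (2016), we use the fact that many good arms are unlikely to be underestimated together.

## 3 Setting

### 3.1 Multi-Armed Bandits

An instance $\nu$ has $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Let $\Delta_{\min}$ be the smallest positive gap, and let $a^*$ be a fixed optimal arm.

In round $t$ the agent draws $A_t\sim\pi_t$, where $\pi_t$ is a function of past actions and rewards. We write $n_t(a)$ for the number of pulls of $a$ before round $t$, $\hat\mu_{a,n}$ for the mean of its first $n$ rewards, and $\hat\mu_t(a)=\hat\mu_{a,n_t(a)}$. Ties are broken by index.

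Let $\mathcal E$ be the class of Bernoulli instances with means in $(0,1)$, and let $d(p,q)$ be the Bernoulli relative entropy. We write $\ln_+=\max\{\ln,0\}$. The letters $C,c$ denote positive universal constants that may change between lines.

### 3.2 Expected Sample Complexity

The policy gap is $\Delta_{\pi_t}=\sum_a\pi_t(a)\Delta_a$. A round is *bad* if $\Delta_{\pi_t}>\epsilon$, and $N_\epsilon$ is the number of bad rounds. A policy is *U-ACE on $\mathcal E$* if $\mathbb E_\nu[N_\epsilon]<\infty$ for all $\epsilon>0$ and $\nu\in\mathcal E$.

Our finite-$\epsilon$ bounds use
$$H_\epsilon(\nu)=\sum_{\Delta_a>3\epsilon/4}\frac1{\Delta_a^2}\ln\frac{2\Delta_a}\epsilon,\qquad W_\epsilon(\nu)=\sum_{\Delta_a>\epsilon/2}\frac1{\Delta_a}.$$
The corresponding asymptotic constants are
$$H^*(\nu)=\sum_{\Delta_a>0}\frac1{d(\mu_a,\mu^*)},\qquad W^*(\nu)=\sum_{\Delta_a>0}\frac{\Delta_a}{d(\mu_a,\mu^*)}.$$
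If $\nu\in\mathcal E$ has means in $[1/4,1/2]$ and arm $a$ is suboptimal, $\nu^a$ denotes $\nu$ with $\mu_a$ raised to $\mu^*+\Delta_a$.

## 4 Properties of U-ACE Policies

A U-ACE policy need not be consistent, because $\mathbb E[N_\epsilon]$ may grow arbitrarily fast as $\epsilon\to0$. Without consistency, Sukenik and Merlis (2026) show that on some two-armed instance it is not $O(\epsilon^{-p})$ for any $p<1$. We obtain the full Lai–Robbins bound on every instance.

**Theorem 1.** *If $\pi$ is U-ACE on $\mathcal E$, then for every $\nu\in\mathcal E$,*
$$\liminf_{\epsilon\downarrow0}\frac1{\ln(1/\epsilon)}\int_\epsilon^1\mathbb E_\nu[N_x]\,dx\ \ge\ W^*(\nu).$$
*In particular, $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E_\nu[N_\epsilon]\ge W^*(\nu)$.*

The proof uses the fraction of rounds with $\pi_t(a)>1/2$ to test whether arm $a$ is optimal. Finiteness at one fixed level makes this test err with probability $O(1/T)$ after $T$ rounds, which requires logarithmically many pulls of $a$.

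The integral in Theorem 1 is the only obstruction, in the following sense.

**Theorem 2.** *For a nonincreasing $m:(0,1]\to[1,\infty)$, the following are equivalent.*

1. *There is a policy such that every $\nu\in\mathcal E$ has a constant $C_\nu<\infty$ with $\mathbb E_\nu[N_\epsilon]\le m(\epsilon)+C_\nu$ for all $\epsilon\in(0,1]$.*
2. *$\int_\epsilon^1m(x)\,dx\big/\ln(1/\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

It follows that the polynomial separation between the two regimes cannot hold at all small levels.

**Corollary 1.** *Every policy that is U-ACE on $\mathcal E$ has $\mathbb E_\nu[N_\epsilon]/\ln(1/\epsilon)\to\infty$ on each $\nu\in\mathcal E$ with a suboptimal arm. Conversely, let $\omega(\epsilon)\to\infty$ as $\epsilon\downarrow0$. There are a U-ACE policy and levels $\epsilon_j\downarrow0$ such that*
$$\mathbb E_\nu[N_{\epsilon_j}]\le\omega(\epsilon_j)\ln(1/\epsilon_j)+C_\nu\qquad\text{for all }j\ge1\text{ and }\nu\in\mathcal E.$$

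These three results are proved in Appendix B.

## 5 Optimal Algorithms for the ACE Framework

### 5.1 Non-Uniform Algorithms

An arm with gap $\Delta$ can be explored for free at a rate of order $\epsilon/\Delta$. A mistaken dismissal of an arm that appears to have this gap is therefore repaired with a slowdown of only $\Delta/\epsilon$. So the error probability needs to be polynomial only in $\epsilon/\Delta$, provided that the free exploration is shared according to how hard the arms are to assess.

> **Algorithm 1: Optimism with free challengers**
>
> **Input:** $\epsilon$. Set $\eta=\epsilon/64$ and $\beta_n=\sqrt{\frac3n\ln_+\frac1{n\eta^2}}$. Pull each arm once. For $t>K$:
>
> 1. Let $U_t(a)=\hat\mu_t(a)+\beta_{n_t(a)}$, $L_t(a)=\hat\mu_t(a)-\beta_{n_t(a)}$, and $g_t=\arg\max_aU_t(a)$.
> 2. Let $D_t(a)=\epsilon+U_t(g_t)-L_t(a)$. Draw a challenger $a$ with probability $w_t(a)\propto D_t(a)^{-2}$.
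> 3. Play the challenger with probability $\epsilon/(512D_t(a))$. Otherwise play $g_t$.

**Theorem 3.** *For every $\epsilon>0$ and every instance $\nu$, Algorithm 1 has $\mathbb E_\nu[N_\epsilon]\le C\,H_\epsilon(\nu)$.*

*Proof sketch.* While the largest index is close to $\mu^*$, a bad round is caused by a bad leader or by an overestimated challenger. The first cause costs $O(H_\epsilon)$, and the bonus makes the second cost $O(\sum_a\Delta_a^{-2})$. In all other rounds every near-optimal arm is underestimated. With $k$ such arms, this ever happens with probability at most $2^{-k}$, which pays for the exploration they absorb. See Appendix C.1. ∎

The logarithm is necessary.

**Theorem 4.** *Let $\nu\in\mathcal E$ have means in $[1/4,1/2]$, let $B=\{a:\Delta_a\ge3\epsilon\}$, and let $M,\alpha\ge1$. If a policy has $\mathbb E_\nu[N_\epsilon]\le M$ and $\mathbb E_{\nu^a}[N_\epsilon]\le\alpha M$ for all $a\in B$, then*
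$$M\ge\frac1{240}\sum_{a\in B}\frac1{\Delta_a^2}\ln_+\frac{\Delta_a}{\alpha^2\epsilon}.$$

*Proof sketch.* By time $T_a\approx4M\sqrt{\Delta_a/\epsilon}$, arm $a$ needs order $\Delta_a^{-2}\ln(\Delta_a/(\alpha^2\epsilon))$ pulls. In a round $t$ that is not bad, the arms with $T_a\ge t$ share probability at most $16M^2/t^2$. Such rounds therefore supply only $8M$ of the required pulls. See Appendix C.2. ∎

**Corollary 2.**

*(a) Let $\nu\in\mathcal E$ have means in $[1/4,1/2]$, a unique optimal arm, and $\Delta_{\min}\ge3\epsilon$. Then $H_\epsilon(\nu^a)\le H_\epsilon(\nu)$ for every suboptimal $a$, and every policy has $\mathbb E[N_\epsilon]\ge H_\epsilon(\nu)/480$ on $\nu$ or on some $\nu^a$.*

*(b) If $\max\{\delta,3\epsilon\}\le1/4$, the minimax expected sample complexity over Bernoulli instances with $\Delta_{\min}\ge\delta$ is*
$$\Theta\left(\frac K{\max\{\delta,\epsilon\}^2}\ln\Big(2+\frac\delta\epsilon\Big)\right).$$

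Thus neither of the previous known-$\epsilon$ bounds is tight. As $\epsilon\to0$ we can also identify the constant (Appendix C.3).

**Proposition 1.** *Let $(\pi^\epsilon)$ be a family of policies, with $N_\epsilon$ evaluated under $\pi^\epsilon$. Suppose that $\epsilon^p\,\mathbb E_\nu[N_\epsilon]\to0$ for all $p>0$ and $\nu\in\mathcal E$. Then on every $\nu\in\mathcal E$,*
$$\liminf_{\epsilon\downarrow0}\frac{\mathbb E_\nu[N_\epsilon]}{\ln(1/\epsilon)}\ge H^*(\nu).$$
*There is a family for which this ratio converges to $H^*(\nu)$ on every $\nu\in\mathcal E$.*

### 5.2 Uniform Algorithms

If the means lie in $[1/4,3/4]$, then $W^*(\nu)\ge\frac38W_\epsilon(\nu)$. By Theorem 1, a uniform guarantee of order $W_\epsilon(\nu)/\epsilon$ is therefore optimal on each such instance. The lower bound also has a non-asymptotic form (Appendix D.1).

**Proposition 2.** *Let $\nu\in\mathcal E$ have means in $[1/4,1/2]$ and a unique optimal arm, and let $\alpha\ge1$. Suppose that a policy has $\mathbb E[N_x]\le\alpha W_x/x$ for all $x>0$, on $\nu$ and on every $\nu^a$. Then for $\epsilon\le\Delta_{\min}/(6\alpha)$,*
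$$\int_\epsilon^1\mathbb E_\nu[N_x]\,dx\ge\sum_{\Delta_a>0}\frac1{\Delta_a}\Big(\frac3{64}\ln\frac{\Delta_a}{12\alpha\epsilon}-2\Big).$$

For comparison, $\int_\epsilon^1W_x(\nu)\,dx/x=\sum_{\Delta_a>0}\Delta_a^{-1}\ln(2\Delta_a/\epsilon)$. The next algorithm attains this guarantee.

> **Algorithm 2: Inverse-squared-gap sampling**
>
> Set $\gamma=768$. Pull each arm once. For $t>K$, play from
> $$\pi_t(a)=\frac{\gamma}{t\,(\theta_t-\hat\mu_t(a))^2},$$
> where $\theta_t>\max_a\hat\mu_t(a)$ is the unique value for which these probabilities sum to one.

**Theorem 5.** *For every instance $\nu$ and all $\epsilon>0$, Algorithm 2 has $\mathbb E_\nu[N_\epsilon]\le C\,W_\epsilon(\nu)/\epsilon$.*

*Proof sketch.* While $\theta_t$ is not far below $\mu^*$, the accurately estimated bad arms add $O(W_\epsilon/t)$ to the policy gap. The work is to bound the time that $\theta_t$ spends far below $\mu^*$. On the clock $\ln t$, the waiting time for an underestimated good arm is proportional to its squared estimation error. A supermartingale shows that these errors add up to a delay that is only a small power of the number of samples. Hence a good arm collects $n$ samples in time of order $kn+W_\epsilon\sqrt n$ over the relevant range of $n$, where $k$ is the number of good arms. Only one good arm has to recover, which removes the dependence on $k$. See Appendix D.2. ∎

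Since $W_\epsilon\le2K/\epsilon$, Theorem 5 also reduces the worst-case bound from $O(K^3/\epsilon^2)$ to the optimal $O(K/\epsilon^2)$. Finally, the constant in Theorem 1 is sharp (Appendix D.3).

**Proposition 3.** *For every $\zeta>0$ there is a policy, U-ACE on $\mathcal E$, with*
$$\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E_\nu[N_\epsilon]\le(1+2\zeta)W^*(\nu)\qquad\text{for every }\nu\in\mathcal E.$$

## 6 Conclusions and Future Work

The optimal expected sample complexity is of order $H_\epsilon$ when $\epsilon$ is known and $W_\epsilon/\epsilon$ when it is not. On Bernoulli instances, the sharp asymptotic forms are $H^*\ln(1/\epsilon)$ and $W^*/\epsilon$.

Two questions remain. Our upper bounds allow any number of near-optimal arms, but our finite-$\epsilon$ matching statements assume a unique optimal arm and gaps of at least $3\epsilon$. Instances with many near-optimal arms may be easier. Also, the policies that attain the sharp constants differ from Algorithms 1 and 2, whose constants we did not optimize. We do not know whether one policy can have both guarantees.

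### AI use statement

This paper, including its proofs, was written by an AI system.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS, 2017.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
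- S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.
- J. Liu, Y. Li, R. Wang and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.
- N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
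- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- N. Sukenik and N. Merlis. Expected sample complexity in multi-armed bandits. arXiv:2610.09929, 2026.
- J. Zhan, Y. Han and Z. Zhang. Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819, 2025.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

# Supplementary Materials

## A Prerequisites

Write $Z_{a,n}=\hat\mu_{a,n}-\mu_a$, and let $Q_a(x)$ be the number of $n\ge1$ with $|Z_{a,n}|\ge x$. We write $\|\cdot\|_q$ for the $L^q$ norm. We assume throughout that $\epsilon<1$ and that some arm is suboptimal, since otherwise no round is bad.

### A.1 Useful Facts

**Fact 1 (maximal Hoeffding inequalities).** For $x,z>0$ and either sign,
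$$\Pr(\exists m\ge n:\pm Z_{a,m}\ge x)\le e^{-2nx^2},\qquad\Pr(\exists m\le n:\pm mZ_{a,m}\ge z)\le e^{-2z^2/n}.$$
Integrating tails gives $\|Z_{a,n}\|_{10}\le C/\sqrt n$. Since $\Pr(Q_a(x)\ge n)\le2e^{-2nx^2}$, it also gives $\|Q_a(x)\|_4\le C/x^2$ for $x\le1$.

**Fact 2.** For $0<x<\mu_a$ and $f\ge0$,
$$\Pr\big(\hat\mu_{a,n}<\mu_a-x,\ n\,d(\hat\mu_{a,n},\mu_a-x)>f\big)\le e^{-f-2nx^2}.$$
Also, $d(p,q)\le\frac83(p-q)^2$ for $p,q\in[1/4,3/4]$.

*Proof.* The identity $d(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du$ gives the second claim. It also gives $d(p,\mu_a)\ge d(p,\mu_a-x)+2x^2$ for $p<\mu_a-x$. The first claim now follows from Chernoff's bound $\Pr(\hat\mu_{a,n}<\mu_a,\ n\,d(\hat\mu_{a,n},\mu_a)\ge z)\le e^{-z}$. ∎

**Fact 3 (Garivier et al., 2019).** Let $\nu,\nu'\in\mathcal E$ have means $\mu_a,\mu'_a$, and let $F\in[0,1]$ be a function of the first $T$ rounds. Then
$$\sum_a\mathbb E_\nu[n_{T+1}(a)]\,d(\mu_a,\mu_a')\ge d(\mathbb E_\nu F,\mathbb E_{\nu'}F).$$

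**Lemma 1.** *Let $a$ be suboptimal in $\nu\in\mathcal E$, and let $\nu'$ raise its mean to $\mu'\in(\mu^*,1)$. Suppose that $2\epsilon<\min\{\Delta_a,\mu'-\mu^*\}$, $\mathbb E_\nu[N_\epsilon]\le M$ and $\mathbb E_{\nu'}[N_\epsilon]\le M'$, where $M,M'>0$. Then for every integer $T\ge M$,*
$$\mathbb E_\nu[n_{T+1}(a)]\,d(\mu_a,\mu')\ge\Big(1-\frac MT\Big)\ln_+\frac T{M'}-\ln2.$$

*Proof.* Let $F$ be the fraction of rounds $t\le T$ with $\pi_t(a)\le1/2$. These rounds are bad on $\nu'$, and all the others are bad on $\nu$. Hence $\mathbb E_\nu F\ge1-M/T$ and $\mathbb E_{\nu'}F\le\min\{1,M'/T\}$. Apply Fact 3 and $d(p,q)\ge p\ln(1/q)-\ln2$. ∎

### A.2 The Table Model

We draw the table $X=(X_{a,n})$ of all rewards in advance. Given $X$ and the past, $A_t$ still has law $\pi_t$. Consider a policy that starts by pulling each arm once. Each value of $n_t(a)$ is used by at most one pull of $a$. So for every $f\ge0$, possibly depending on $X$,
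$$\mathbb E\Big[\sum_{t>K}\pi_t(a)f(n_t(a))\Bigm|X\Big]\le\sum_{n\ge1}f(n).\tag{1}$$

**Lemma 2.** *Fix an arm $a$, a number $\lambda>0$, and $X$-measurable numbers $\kappa_n\in(0,1/\lambda)$ for $n$ in a finite set $J$. Let $I_t\in\{0,1\}$ be determined by $X$ and the first $t-1$ rounds. Suppose that $I_t=1$ implies $n_t(a)\in J$ and $\pi_t(a)\ge1/(t\kappa_{n_t(a)})$. Then*
$$\mathbb E\Big[\exp\Big(\lambda\sum_t\frac{I_t}t\Big)\Bigm|X\Big]\le\prod_{n\in J}(1-\lambda\kappa_n)^{-1}.$$

*Proof.* Let $F_t=e^{\lambda/t}\big(1-\lambda\kappa_{n_t(a)}\mathbf 1\{A_t=a\}\big)$ if $I_t=1$, and let $F_t=1$ otherwise. Given $X$ and the past, $F_t$ has mean at most one, because $e^z(1-z)\le1$. Moreover,
$$\prod_{t\le T}F_t\ge\exp\Big(\lambda\sum_{t\le T}\frac{I_t}t\Big)\prod_{n\in J}(1-\lambda\kappa_n).$$
Take conditional expectations and let $T\to\infty$. ∎

We use Lemma 2 together with an integral comparison. If $\Lambda$ is the sum of $1/t$ over all but at most $r<\infty$ of the integers in $(u,v]$, for integers $u\ge0$ and $v\le\infty$, then
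$$v+1\le(u+r+1)e^\Lambda.\tag{2}$$

## B Properties of U-ACE Policies – Omitted Proofs

### B.1 Proof of Theorem 1

Since $\Delta_{\pi_t}\le\epsilon+\int_\epsilon^1\mathbf 1\{\Delta_{\pi_t}>x\}\,dx$,
$$\sum_a\Delta_a\mathbb E_\nu[n_{T+1}(a)]=\mathbb E_\nu\sum_{t\le T}\Delta_{\pi_t}\le\epsilon T+\int_\epsilon^1\mathbb E_\nu[N_x]\,dx.\tag{3}$$
Fix a suboptimal $a$ and $\mu'\in(\mu^*,1)$, and apply Lemma 1 at one fixed, sufficiently small level. By U-ACE, $M$ and $M'$ can be taken finite and independent of $T$. Letting $T\to\infty$ and then $\mu'\downarrow\mu^*$ gives
$$\liminf_{T\to\infty}\frac{\mathbb E_\nu[n_{T+1}(a)]}{\ln T}\ge\frac1{d(\mu_a,\mu^*)}.$$
Taking $T=\lceil1/\epsilon\rceil$ in (3) proves the first claim. A bound $\mathbb E_\nu[N_x]\le r/x$ for all small $x$, with $r<W^*(\nu)$, would contradict it. ∎

### B.2 Proof of Theorem 2

Under condition 1 the policy is U-ACE. By Theorem 1, the lower limit of the ratio in condition 2 is at least $W^*(\nu)$ for every $\nu\in\mathcal E$. By Fact 2, $W^*$ is unbounded on $\mathcal E$, so condition 2 holds.

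Conversely, assume condition 2. Let $\rho_t$ be the length of the interval $\{x\in(0,1]:m(x)\ge t\}$. In round $t$, play a uniform arm with probability $\rho_t$. Otherwise play the empirically best arm, with $\hat\mu_{a,0}=0$. When that arm is optimal, a bad round needs $\rho_t>\epsilon$, and hence $t\le m(\epsilon)$. It remains to show that the empirically best arm is suboptimal in finitely many rounds in expectation.

Let $\Gamma_T=\sum_{t\le T}\rho_t=\int_0^1\min\{T,\lfloor m(x)\rfloor\}\,dx$. If $m(T^{-1/2})\ge T$, then $\Gamma_T\ge\sqrt T$. Otherwise $\Gamma_T\ge\frac12\int_{T^{-1/2}}^1m(x)\,dx$. Thus $\Gamma_T/\ln T\to\infty$.

The number of exploratory pulls of an arm in $T$ rounds is a sum of independent Bernoulli variables with total mean $\Gamma_T/K$. It is below $\Gamma_T/(2K)$ with probability at most $e^{-\Gamma_T/(8K)}$. By Fact 1, the empirically best arm in round $T+1$ is therefore suboptimal with probability at most
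$$Ke^{-\Gamma_T/(8K)}+2Ke^{-\Gamma_T\Delta_{\min}^2/(4K)}.$$
This is summable and does not depend on $\epsilon$. ∎

### B.3 Proof of Corollary 1

For $\epsilon<y<1$, monotonicity gives $\int_\epsilon^1\mathbb E[N_x]\,dx\le y\,\mathbb E[N_\epsilon]+\mathbb E[N_y]$. By Theorem 1, $\liminf\mathbb E[N_\epsilon]/\ln(1/\epsilon)\ge W^*(\nu)/y$. Let $y\downarrow0$.

For the converse, set $\epsilon_0=1$ and choose $\epsilon_j\le\epsilon_{j-1}/3$ with $\omega(\epsilon_j)\ge\epsilon_{j-1}^{-2}$. Let $m=\epsilon_{j-1}^{-2}\ln(1/\epsilon_j)$ on $[\epsilon_j,\epsilon_{j-1})$, and let $m(1)=1$. For $\epsilon_j/2<\epsilon\le\epsilon_{j-1}/2$,
$$\int_\epsilon^1m\ge\int_{\epsilon_{j-1}/2}^{\epsilon_{j-1}}m=\frac{\ln(1/\epsilon_j)}{2\epsilon_{j-1}}\ge\frac{\ln(1/\epsilon)}{4\epsilon_{j-1}}.$$
So Theorem 2 applies. ∎

## C Non-Uniform Algorithms – Omitted Proofs

### C.1 Proof of Theorem 3

By Fact 1 and the definition of $\beta_n$,
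$$\Pr(\pm Z_{a,n}>\beta_n+x)\le\min\{1,n\eta^2\}^6e^{-2nx^2}.\tag{4}$$

**Lemma 3.** *Let $Y_a=\sup_n(|Z_{a,n}|-\beta_n)_+$. Then $\Pr(Y_a>x)\le70(\eta/x)^6$ for all $x>0$. In particular, $\Pr(Y_a>\epsilon/16)\le1/2$ and $\mathbb E(1+Y_a/\epsilon)^2\le C$.*

*Proof.* For $2^i\le n<2^{i+1}$,
$$(n\beta_n+nx)^2\ge3\cdot2^i\ln_+\frac1{2^{i+1}\eta^2}+4^ix^2.$$
Put $u_i=2^ix^2$. By Fact 1, this block of values of $n$ contributes at most
$$2(2^{i+1}\eta^2)^3e^{-u_i}=16(\eta/x)^6u_i^3e^{-u_i}.$$
A unimodal sum is at most its integral plus its maximum, so $\sum_iu_i^3e^{-u_i}\le2/\ln2+27e^{-3}<4.3$. ∎

Let $G=\{a:\Delta_a\le3\epsilon/4\}$, $k=|G|$, and $B=\{a:\Delta_a>7\epsilon/8\}$. If $B$ is empty, no round is bad. Otherwise set
$$x=\tfrac1{14}\min_{a\in B}\Delta_a>\tfrac\epsilon{16},\qquad S=\sum_{a\notin G}\Delta_a^{-2}\le3H_\epsilon(\nu).$$
Note that $x^{-2}\le196S$. At most $|B|\le S$ of the first $K$ rounds are bad.

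For $t>K$ we have $D_t(a)\ge\epsilon$ and $\pi_t(g_t)\ge1/2$. Also $\pi_t(a)\ge\epsilon w_t(a)/(512D_t(a))$, with equality for $a\ne g_t$. Call round $t$ *low* if $U_t(g_t)<\mu^*-13x$. In a round that is not low,
$$U_t(g_t)\ge\mu_a+\Delta_a/14\qquad\text{for all }a\in B.\tag{5}$$

**Rounds that are not low, with $g_t\in B$.** Let $a=g_t$ and $n=n_t(a)$. By (5), either $Z_{a,n}\ge\Delta_a/28$ or $\beta_n>\Delta_a/28$. The latter implies $n<2352\,\Delta_a^{-2}\ln(\Delta_a^2/\eta^2)$. By (1), the expected number of these rounds is at most
$$2\sum_{a\in B}\Big(\frac{2352}{\Delta_a^2}\ln\frac{\Delta_a^2}{\eta^2}+\mathbb EQ_a(\Delta_a/28)\Big)\le CH_\epsilon(\nu).$$

**Rounds that are not low, with $g_t\notin B$.** Here $\Delta_{\pi_t}\le7\epsilon/8+\sum_{a\in B}\Delta_a\pi_t(a)$. If $a\in B$ has $L_t(a)\le\mu_a+\Delta_a/28$, then (5) gives $D_t(a)\ge\Delta_a/28$. Such arms contribute at most $28\epsilon/512<\epsilon/16$ in total. A bad round therefore has
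$$\sum_{a\in B}\Delta_a\pi_t(a)\,\mathbf 1\{Z_{a,n_t(a)}>\beta_{n_t(a)}+\Delta_a/28\}>\epsilon/16.$$
By (1), (4) and $\min\{1,u\}^6\le\sqrt u$, the expected number of such bad rounds is at most
$$\frac{16}\epsilon\sum_{a\in B}\Delta_a\sum_{n\ge1}\eta\sqrt n\,e^{-n\Delta_a^2/392}\le CS.$$

**Low rounds.** Every $a\in G$ has $\Delta_a<12x$. In a low round it therefore has $U_t(a)<\mu_a-x$, so $Y_a>x$.

Put $\xi_n=-Z_{a^*,n}$ and $n=n_t(a^*)$. In a low round $\xi_n>\beta_n+13x>\epsilon/2$. Consequently
$$D_t(a^*)\le\epsilon+\xi_n+\beta_n\le4\xi_n.$$
For $b\notin G$, use $U_t(g_t)\ge\mu^*-\xi_n$, $L_t(b)\le\mu_b+Y_b$ and $D_t(b)\ge\epsilon$ to get
$$\Delta_b\le D_t(b)+\xi_n+Y_b\le D_t(b)\,\frac{3\xi_n}\epsilon\Big(1+\frac{Y_b}\epsilon\Big).$$
Let $\tilde S=\sum_{b\notin G}\Delta_b^{-2}(1+Y_b/\epsilon)^2$. Using $D_t(b)\ge\epsilon$ for $b\in G$, we obtain
$$\frac1{\pi_t(a^*)}\le\frac{512D_t(a^*)^3}\epsilon\sum_bD_t(b)^{-2}\le\frac C{\epsilon^3}\big(k\xi_n^3+\tilde S\xi_n^5\big).$$
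So the indicator of a low round is at most $\pi_t(a^*)f(n_t(a^*))$, where
$$f(n)=\frac C{\epsilon^3}\big(k\xi_n^3+\tilde S\xi_n^5\big)\,\mathbf 1\{\xi_n>\beta_n+x\}\prod_{a\in G\setminus\{a^*\}}\mathbf 1\{Y_a>x\}.$$
For $q\in\{3,5\}$, Cauchy–Schwarz and (4) give
$$\mathbb E\big[\xi_n^q\,\mathbf 1\{\xi_n>\beta_n+x\}\big]\le Cn^{-q/2}\min\{1,n\eta^2\}^3e^{-nx^2}\le C\epsilon^qe^{-nx^2}.$$
The variables $\xi_n$, $\tilde S$ and the product depend on disjoint rows of the table, so they are independent. By (1) and Lemma 3, the expected number of low rounds is at most
$$C\,2^{-(k-1)}\,\frac{k+\epsilon^2S}{x^2}\le CS.$$
Adding the three cases proves the theorem. ∎

### C.2 Proofs of Theorem 4 and Corollary 2

For $a\in B$, let $r_a=\sqrt{\Delta_a/\epsilon}\ge\sqrt3$ and $T_a=\lfloor4Mr_a\rfloor$. Then $T_a\ge3Mr_a\ge5M$. By Fact 2, $d(\mu_a,\mu^*+\Delta_a)\le\frac{32}3\Delta_a^2$. Lemma 1 gives
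$$\frac{32}3\Delta_a^2\,\mathbb E_\nu[n_{T_a+1}(a)]\ge\frac45\ln\frac{3r_a}\alpha-\ln2\ge\frac25\ln\frac{\Delta_a}{\alpha^2\epsilon}.$$
The left side is nonnegative, so
$$\frac3{80}\sum_{a\in B}\frac1{\Delta_a^2}\ln_+\frac{\Delta_a}{\alpha^2\epsilon}\le\sum_{a\in B}\mathbb E_\nu[n_{T_a+1}(a)]=\mathbb E_\nu\sum_{t\ge1}\ \sum_{a\in B:\,T_a\ge t}\pi_t(a).$$
Bad rounds contribute at most $M$ to the right side. An arm with $T_a\ge t$ has $\Delta_a\ge\epsilon t^2/(16M^2)$. In a round that is not bad, the inner sum is therefore at most $\min\{1,16M^2/t^2\}$. These terms sum to at most $\int_0^\infty\min\{1,16M^2/t^2\}\,dt=8M$. The right side is thus at most $9M$, which proves Theorem 4.

For Corollary 2(a), the positive gaps of $\nu^a$ are $\Delta_a$ and $\Delta_a+\Delta_b$ for $b\notin\{a,a^*\}$. The function $\Delta^{-2}\ln(2\Delta/\epsilon)$ decreases for $\Delta\ge3\epsilon$, so $H_\epsilon(\nu^a)\le H_\epsilon(\nu)$.

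Let $M$ be the largest value of $\mathbb E[N_\epsilon]$ on $\nu$ and the instances $\nu^a$. For any suboptimal $a$, round 1 is bad on $\nu$ if $\pi_1(a)>1/2$, and on $\nu^a$ otherwise. Hence $M\ge1$. Apply Theorem 4 with $\alpha=1$, and use $\ln(2u)\le2\ln u$ for $u\ge3$.

For the lower bound in (b), apply (a) to the instance with one mean $1/2$ and all other means $1/2-\max\{\delta,3\epsilon\}$. For the upper bound, use Theorem 3. Each term of $H_\epsilon$ is at most $\Delta_a^{-2}\ln(4\Delta_a/\epsilon)$, and this function decreases on $\Delta_a\ge\max\{\delta,3\epsilon/4\}$. ∎

### C.3 Proof of Proposition 1

**Lower bound.** Let $T=\lceil1/\epsilon\rceil$. A round that is not bad puts mass at most $\epsilon/\Delta_{\min}$ on suboptimal arms. Hence
$$\sum_{\Delta_a>0}\mathbb E_\nu[n_{T+1}(a)]\le\mathbb E_\nu[N_\epsilon]+2/\Delta_{\min}.$$
Fix $p\in(0,1)$ and $\mu'\in(\mu^*,1)$. For small $\epsilon$, Lemma 1 applies with $M=M'=\epsilon^{-p}$. It bounds the term of arm $a$ below by $(1-p-o(1))\ln(1/\epsilon)/d(\mu_a,\mu')$. Let $p\downarrow0$ and $\mu'\downarrow\mu^*$.

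**Upper bound.** We use the KL-UCB index (Garivier and Cappé, 2011) at a fixed confidence level:
$$U_t(a)=\max\{q\in[\hat\mu_t(a),1]:n_t(a)\,d(\hat\mu_t(a),q)\le\ln(1/\epsilon)\}.$$
After pulling each arm once, play uniformly with probability $\epsilon$, and otherwise play the arm of largest index. In a bad round that arm is suboptimal.

Fix $0<x<\Delta_{\min}/2$. By (1) and Fact 2, the expected number of rounds with $U_t(a^*)<\mu^*-x$ is at most $(K/\epsilon)\sum_n\epsilon e^{-2nx^2}\le K/x^2$. In any other round, a suboptimal arm $a$ of largest index has $Z_{a,n_t(a)}\ge x$ or $n_t(a)\,d(\mu_a+x,\mu^*-x)\le\ln(1/\epsilon)$. By (1),
$$\mathbb E[N_\epsilon]\le K+\frac K{x^2}+\frac1{1-\epsilon}\sum_{\Delta_a>0}\Big(\frac{\ln(1/\epsilon)}{d(\mu_a+x,\mu^*-x)}+\frac C{x^2}\Big).$$
Divide by $\ln(1/\epsilon)$, let $\epsilon\downarrow0$, and then let $x\downarrow0$. This family satisfies the hypothesis of the lower bound, so the ratio converges. ∎

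## D Uniform Algorithms – Omitted Proofs

### D.1 Proof of Proposition 2

Let $W=\sum_{\Delta_a>0}1/\Delta_a$. The gaps listed in Appendix C.2 show that $W_x(\nu^a)\le W$ for all $x$. Apply Lemma 1 to $\nu$ and $\nu^a$ at level $\Delta_a/3$, with $M=M'=3\alpha W/\Delta_a$ and $T=\lceil W/\epsilon\rceil\ge2M$. This gives
$$\frac{32}3\Delta_a^2\,\mathbb E_\nu[n_{T+1}(a)]\ge\frac12\ln\frac{\Delta_a}{3\alpha\epsilon}-\ln2=\frac12\ln\frac{\Delta_a}{12\alpha\epsilon}.$$
Substitute into (3) and use $\epsilon T\le2W$. ∎

### D.2 Proof of Theorem 5

We begin with two lemmas about a single row of the table.

**Lemma 4.** *For $1\le n_1<n_2$,*
$$\mathbb E\exp\Big(\frac13\sum_{n=n_1}^{n_2-1}Z_{a,n}^2\Big)\le\sqrt2\,(n_2/n_1)^{1/4}.$$

*Proof.* Let $S_n=nZ_{a,n}$, and let $V$ be an independent standard normal. The identity $e^{s^2/n}=\mathbb Ee^{\sqrt{2/n}\,Vs}$ and Hoeffding's lemma give $\mathbb Ee^{S_n^2/n}\le\mathbb Ee^{V^2/4}=\sqrt2$. They also give
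$$\mathbb E\big[e^{S_{n+1}^2/(n+1)}\bigm|S_1,\dots,S_n\big]\le\mathbb E_V\exp\Big(\sqrt{\tfrac2{n+1}}\,VS_n+\tfrac{V^2}{4(n+1)}\Big)=\Big(1-\tfrac1{2n+2}\Big)^{-1/2}e^{S_n^2/(n+1/2)}.$$
The prefactor is at most $((n+1)/n)^{1/4}$. Moreover,
$$\frac{S_n^2}n-\frac{S_n^2}{n+1/2}=\frac{S_n^2}{n(2n+1)}\ge\frac{Z_{a,n}^2}3.$$
Hence $n^{-1/4}\exp\big(S_n^2/n+\frac13\sum_{m=n_1}^{n-1}Z_{a,m}^2\big)$ is a supermartingale for $n\ge n_1$. Compare its means at $n_1$ and $n_2$. ∎

**Lemma 5.** *For $x>0$, let $\ell_a$ be the last $n$ with $Z_{a,n}<-x$, or $0$ if there is none. Then for $n\ge1$,*
$$\Pr(\ell_a\ge n)\le\min\big\{e^{-2nx^2},\ e^{-c(nx^2)^{2/3}}\big\}.$$

*Proof.* The first bound is Fact 1, and it implies the second when $nx^2\ge1$. Let $p=\Pr(\ell_a<n)$. The sequence $(Z_{a,m})_{m\ge n}$ is a reverse martingale with mean zero. Doob's maximal inequality and Hölder's inequality give
$$x(1-p)\le\mathbb E[-Z_{a,n}\mathbf 1\{\ell_a\ge n\}]=\mathbb E[Z_{a,n}\mathbf 1\{\ell_a<n\}]\le Cn^{-1/2}p^{3/4}.$$
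So $p\ge\min\{1/2,c(nx^2)^{2/3}\}$. Since $1-p\le e^{-p}$, this covers $nx^2<1$. ∎

Let $G=\{a:\Delta_a\le\epsilon/2\}$, $k=|G|$, $W=W_\epsilon(\nu)$, and $B=\{a:\Delta_a>3\epsilon/4\}$. If $B$ is empty, no round is bad. Otherwise set $x=\frac16\min_{a\in B}\Delta_a$. Then
$$x>\epsilon/8,\qquad1/x\le6W,\qquad\Delta_a<4x\ \text{ for }a\in G.$$
For $y\in(0,1]$, define
$$h(y)=\sum_b(\Delta_b+y)^{-2}\le k/y^2+W/y.$$

**Lemma 6.** *The number $O(y)$ of rounds $t>K$ with $\theta_t>\mu^*+y$ satisfies $\|O(y)\|_4\le Ch(y)$.*

*Proof.* Call arm $b$ *inflated* in round $t$ if $Z_{b,n_t(b)}\ge(\Delta_b+y)/2$. Inflated arms are pulled at most $Q=\sum_bQ_b((\Delta_b+y)/2)$ times in total, and $\|Q\|_4\le Ch(y)$ by Fact 1.

When $\theta_t>\mu^*+y$, an arm that is not inflated has $\theta_t-\hat\mu_t(b)\ge(\Delta_b+y)/2$. These arms have total probability at most $4\gamma h(y)/t$. So every counted round with $t\ge8\gamma h(y)$ pulls an inflated arm with probability at least $1/2$. Given $X$, the number of such rounds is stochastically dominated by a sum of $Q+1$ independent geometric variables of mean $2$. The claim follows from Minkowski's inequality and $h(y)\ge1$. ∎

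**Lemma 7.** *For $a\in G$ and $j\ge1$, let $\tau_{a,j}$ be the round of the $4^j$-th pull of $a$. Then*
$$\|\tau_{a,j}\|_2\le C\,(k4^j+W2^j)\,e^{4^jx^2/8}.$$

*Proof.* Set $\tau_{a,0}=K$. For $4^i\le n<4^{i+1}$, put
$$\kappa_n=(2^{-i}+\Delta_a+|Z_{a,n}|)^2/\gamma\le9/\gamma.$$
Let $\Lambda_i$ be the sum of $1/t$ over the rounds $t\in(\tau_{a,i},\tau_{a,i+1}]$ with $\theta_t\le\mu^*+2^{-i}$. In these rounds $4^i\le n_t(a)<4^{i+1}$ and $\pi_t(a)\ge1/(t\kappa_{n_t(a)})$.

Apply Lemma 2 with $\lambda=4$, and use $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$. Since $\gamma=768$, we have $8\kappa_n\le(4^{-i}+16x^2+Z_{a,n}^2)/32$ on block $i$. So for $i<j$,
$$\mathbb E\big[e^{4(\Lambda_i+\dots+\Lambda_{j-1})}\bigm|X\big]\le\exp\Big(\frac{3(j-i)}{32}+\frac{4^jx^2}2+\frac1{32}\sum_{n=4^i}^{4^j-1}Z_{a,n}^2\Big).$$
By Lemma 4,
$$\big\|e^{\Lambda_i+\dots+\Lambda_{j-1}}\big\|_4\le2\cdot2^{(j-i)/2}e^{4^jx^2/8}.$$

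Inequality (2) gives
$$\tau_{a,i+1}+1\le\big(\tau_{a,i}+1+O(2^{-i})\big)e^{\Lambda_i}.$$
In particular, all these times are almost surely finite. Unroll the recursion and note that $K+1\le8h(1)$. Cauchy–Schwarz and Lemma 6 then give
$$\|\tau_{a,j}\|_2\le Ce^{4^jx^2/8}\sum_{i<j}(k4^i+W2^i)\,2^{(j-i)/2}\le C(k4^j+W2^j)\,e^{4^jx^2/8}.\qquad∎$$

We now count bad rounds. At most $|B|\le W$ of the first $K$ rounds are bad. Call a round $t>K$ *low* if $\theta_t<\mu^*-5x$.

**Rounds that are not low.** An arm $a\in B$ with $Z_{a,n_t(a)}<\Delta_a/12$ has $\theta_t-\hat\mu_t(a)\ge\Delta_a/12$. Thus
$$\Delta_{\pi_t}\le\frac{3\epsilon}4+\frac{144\gamma W}t+\sum_{a\in B}\Delta_a\pi_t(a)\,\mathbf 1\{Z_{a,n_t(a)}\ge\Delta_a/12\}.$$
If $t\ge1152\gamma W/\epsilon$ and the round is bad, the last sum exceeds $\epsilon/8$. By (1), the expected number of bad rounds that are not low is at most
$$\frac{1152\gamma W}\epsilon+\frac8\epsilon\sum_{a\in B}\Delta_a\,\mathbb EQ_a(\Delta_a/12)\le\frac{CW}\epsilon.$$

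**Low rounds.** In a low round, every $a\in G$ has $\hat\mu_t(a)<\theta_t<\mu_a-x$, so $1\le n_t(a)\le\ell_a$. Let $\ell=\min_{a\in G}\ell_a$, which is almost surely finite. If $\ell=0$, there are no low rounds. If $4^{j-1}\le\ell<4^j$, all low rounds occur by time $\max_{a\in G}\tau_{a,j}$.

Put $u_j=4^jx^2$ and $v_j=k^{3/2}u_j$. The variables $\ell_a$ are independent. Taking the geometric mean of the two bounds in Lemma 5 gives
$$\Pr(\ell\ge4^{j-1})^{1/2}\le e^{-u_j/8}\,e^{-cv_j^{2/3}}.$$
By Lemma 7,
$$\Big\|\max_{a\in G}\tau_{a,j}\Big\|_2\le C\sqrt k\Big(\frac{ku_j}{x^2}+\frac{W\sqrt{u_j}}x\Big)e^{u_j/8}\le C\Big(\frac{v_j}{x^2}+\frac{W\sqrt{v_j}}x\Big)e^{u_j/8}.$$
By Cauchy–Schwarz, the expected number of low rounds is at most
$$C\sum_{j\ge1}\Big(\frac{v_j}{x^2}+\frac{W\sqrt{v_j}}x\Big)e^{-cv_j^{2/3}}\le C\Big(\frac1{x^2}+\frac Wx\Big)\le\frac{CW}\epsilon.$$
The first inequality holds with a universal constant because $v_{j+1}=4v_j$. This proves Theorem 5. ∎

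### D.3 Proof of Proposition 3

**The policy.** Pull each arm once. For $t>K$, let $g_t$ be the empirically best arm, and let $d_t(a)=d(\hat\mu_t(a),\hat\mu_t(g_t))$. Using a test in the style of Honda and Takemura (2010), call $a\ne g_t$ *overdue* if $n_t(a)d_t(a)\le(1+\zeta)\ln t$.

Each overdue arm gets probability $1/K$. Every other $a\ne g_t$ gets $\min\{1/K,(1+2\zeta)/(t\,d_t(a))\}$. The remaining probability, which is at least $1/K$, goes to $g_t$.

We claim that for every suboptimal $a$ and every $r>(1+2\zeta)/d(\mu_a,\mu^*)$,
$$\mathbb E\sum_t(\pi_t(a)-r/t)_+<\infty.\tag{6}$$

**The claim suffices.** Fix $r'>r>(1+2\zeta)W^*(\nu)$, and let $V_t=(\Delta_{\pi_t}-r/t)_+$. Summing (6) over arms, with weights $\Delta_a$, gives $\sum_t\mathbb EV_t<\infty$. A bad round with $t>r'/\epsilon$ has $V_t\ge\epsilon(1-r/r')$. Hence
$$\epsilon\,\mathbb E[N_\epsilon]\le r'+\frac1{1-r/r'}\sum_{t>r'/\epsilon}\mathbb EV_t.$$
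The right side is finite and tends to $r'$ as $\epsilon\downarrow0$. It remains to prove (6).

**Parameters.** Take $x>0$ so small that $[\mu_a-x,\mu_a+x]$ and $[\mu^*-x,\mu^*+x]$ are disjoint subsets of $(0,1)$. Let $d^-$ and $d^+$ be the minimum and maximum of $d$ on their product. By decreasing $x$, we can ensure that $(1+2\zeta)/d^-\le r$ and that
$$\kappa:=\frac{d^+}{1+2\zeta}<\frac{d^-}{1+\zeta}=:\kappa+3s.$$

**The leading mean is accurate in all but finitely many rounds.** Let $\mathcal T=\{t>K:|\hat\mu_t(g_t)-\mu^*|>x\}$. Consider first the rounds in which some arm $b$ has both $\pi_t(b)\ge1/K$ and $|Z_{b,n_t(b)}|>x$. By (1), their expected number is finite.

In any other round of $\mathcal T$, we have $\hat\mu_t(a^*)\le\hat\mu_t(g_t)<\mu^*-x$, and $a^*$ is neither $g_t$ nor overdue. So
$$n_t(a^*)\,d(\hat\mu_t(a^*),\mu^*-x)>(1+\zeta)\ln t.$$
By Fact 2 and a union bound over $n_t(a^*)$, this has probability at most $t^{-1-\zeta}/x^2$. Therefore $\mathbb E|\mathcal T|<\infty$.

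**Reduction to overdue pulls.** Rounds in $\mathcal T$, and rounds with $|Z_{a,n_t(a)}|>x$, contribute a finite amount to (6). In all other rounds $t>K$, we have $a\ne g_t$ and $d_t(a)\in[d^-,d^+]$. Then $\pi_t(a)\le r/t$ unless $a$ is overdue, in which case $\ln t\ge(\kappa+3s)n_t(a)$. Let $\sigma_n$ be the round of the $(n+1)$-th pull of $a$. It suffices to show that
$$\sum_{n\ge1}\Pr\big(\ln\sigma_n\ge(\kappa+3s)n\big)<\infty.\tag{7}$$

**Proof of (7).** Let $\bar\kappa=d(0,\mu^*+x)\ge\kappa$. Put $\kappa_m=\kappa$ if $|Z_{a,m}|\le x$, and $\kappa_m=\bar\kappa$ otherwise. Let $t_0=\max\{K,\lceil K/\kappa\rceil\}$. For $t>t_0$ outside $\mathcal T$, we have $\pi_t(a)\ge1/(t\kappa_{n_t(a)})$. Let $\Lambda_n$ be the sum of $1/t$ over these rounds up to $\sigma_n$.

Choose $\lambda>0$ so small that $\lambda\bar\kappa\le1/2$ and $(1-\lambda\kappa)^{-1}\le e^{\lambda(\kappa+s)}$. Lemma 2 gives
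$$\mathbb E[e^{\lambda\Lambda_n}\mid X]\le\exp\big(\lambda(\kappa+s)n+2\lambda\bar\kappa Q_a(x)\big).$$
By Markov's inequality and (2), with probability at least $1-e^{-\lambda sn}$,
$$\ln\sigma_n\le(\kappa+2s)n+R,\qquad R=2\bar\kappa Q_a(x)+\ln(t_0+|\mathcal T|+1).$$
The sum in (7) is therefore at most $\sum_ne^{-\lambda sn}+\mathbb E[R]/s<\infty$. This proves (6) and the proposition. ∎
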